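\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\title{The tails of the reference distributions and the efficiencies of
Maurer's universal statistical test and its improved tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maurer's test, Coron's test, and Yamamoto and Liu's test measure randomness by
the return times of $L$-bit blocks. Their reference distributions are
asymptotically normal, but this does not determine small p-values.
For i.i.d.\ blocks, we bound the cumulant generating function of Coron's
statistic at every sample size by an explicit function, a R\'enyi entropy plus a
universal gamma-function term. For i.i.d.\ bits, this function gives the true
large-sample tail exponents up to a relative error exponentially small in $L$, on
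every compact range of its argument. Its dual form is a sharp bound on the bias
of Coron's entropy estimate for all stationary sources on finite alphabets.
We then consider stationary totally ergodic binary sources.
Among those of positive entropy and finite excess entropy, Maurer's conjecture
holds exactly for the memoryless ones. Against every such source other than the
fair coin, the Bahadur efficiency of Maurer's and Coron's tests tends to one as
$L\to\infty$. With the suggested bit flipping of Yamamoto and Liu, it is at most
$0.578$ for every $L$, and it is zero for some Markov sources of arbitrarily small
entropy.
\end{abstract}

\section{Introduction}
A generator of cryptographic keys is useful only if its output has nearly full
entropy. Most randomness tests look for one specified defect. Maurer's universal
statistical test \cite{Maurer} aims at the entropy itself, which it measures by
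the distances between repetitions of $L$-bit blocks. It belongs to the test suite
NIST SP800-22 \cite{NIST} and underlies the compression estimator of SP800-90B
(see \cite{KGK}). Coron \cite{Coron} changed the statistic so that its mean is
exactly the entropy when the blocks are independent. Yamamoto and Liu \cite{YL}
proposed to flip some bits at random beforehand, in order to gain sensitivity.

Earlier work on these statistics describes the center of their distributions.
Coron and Naccache \cite{CN} computed the variance for fair bits. Johnson
\cite{Johnson} proved a central limit theorem when the number of tested blocks is
much smaller than $2^L$. Hikima, Iwasaki and Umeno \cite{HIU} proved one for
fixed $L$, and expressed the variance for biased bits by series which they
evaluated numerically. For sources with memory, Abadi and Galves \cite{AG} found
the asymptotic mean as $L\to\infty$ under $\psi$-mixing. Large deviations are
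known for a single return time of a long word \cite{CR}, but a test adds up many
dependent return times.

These results leave three questions. A defective generator drives the statistic
far from the center, so we need the tails of the reference distribution. A real
generator has memory, so we need to know how far the statistic can then be from
the entropy. Finally, we want to know whether the improved tests are more
efficient than the original.

We answer these questions with one function. For i.i.d.\ blocks with law $w$ and
entropy $H$, and for $\theta>-1$, put
\begin{align}
\Lambda(\theta)&=(1+\theta)\ln\sum_b w_b^{1/(1+\theta)}-\theta H+\kappa(\theta),
\label{Lambda}\\
\kappa(\theta)&=\ln\Gamma(1+\theta)-(1+\theta)\ln(1+\theta)+(1+\gamma)\theta,
\label{kappa}
\end{align}
where $\gamma$ is Euler's constant. Up to an explicit boundary term, $\Lambda$
bounds the cumulant generating function per block of the centered Coron statistic
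at every sample size (Theorem \ref{upper}). For i.i.d.\ bits and large samples,
the resulting tail exponents have relative error exponentially small in $L$, when
$\theta$ stays in a compact set (Theorem \ref{main}). The Legendre transform of
$\kappa$ gives a sharp inequality between the bias of the statistic and the
dependence between blocks, for every stationary source (Theorem \ref{ineq}). We
also decide Maurer's conjecture for totally ergodic sources of positive entropy
and finite excess entropy (Theorem \ref{conj}), and compare the three tests
against totally ergodic sources (Theorem \ref{eff}).

The main observation is that Coron's statistic is exactly a conditional
expectation of a sum of logarithmic gaps of independent Poisson processes.
Several other ingredients are classical. Gamma functions of this kind govern
logarithmic uniform spacings \cite{Darling,ZJ}, and the extremal entropy of
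renewal processes goes back to McFadden \cite{McF}. The R\'enyi entropy of order
$1/(1+\theta)$ in (\ref{Lambda}) is also Ar{\i}kan's guessing exponent
\cite{Arikan}. Other borrowed arguments are credited where they are used.

Section 2 defines the tests. Section 3 derives the tails of their reference
distributions. Section 4 treats sources with memory, Section 5 computes the
efficiencies, and Section 6 concludes.

\section{The three tests}
All logarithms are natural unless a base is shown. We write
$\psi=\Gamma'/\Gamma$, $h_2$ for the binary entropy, and $d(r\|p)$ for the
relative entropy of two Bernoulli laws. For a stationary binary source, $H_L$ is
the entropy of $L$ consecutive bits and $h=\lim H_L/L$. The source is
\emph{totally ergodic} if every power of the shift is ergodic.

\subsection{Maurer's test}
The sequence is cut into blocks $b_1,\dots,b_N$ of $L$ bits, where $N=Q+K$ and
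the first $Q$ blocks serve for initialization. With $\max\emptyset=0$, put
\[
A_n=n-\max\{1\le k<n: b_k=b_n\},\qquad f_M=\frac1K\sum_{n=Q+1}^N\ln A_n .
\]
Limits as $K\to\infty$ are always taken with $Q$ and $L$ fixed.

For a two-sided stationary block process, let $A=\min\{j\ge1:b_{-j}=b_0\}$. Kac's
lemma gives $\E[A\mid b_0=b]\le1/\Pr[b_0=b]$, so Jensen's inequality gives
\begin{equation}\label{kac}
\E\ln A\le H(b_0).
\end{equation}
The variable $A_n$ differs from its two-sided version only at first occurrences.
Hence $f_M\to\E\ln A$ almost surely if the block process is ergodic. Maurer
conjectured that $\E\ln A-Lh\to-\gamma$ as $L\to\infty$ for ergodic sources of
finite memory. This was disproved in \cite{CN}. With $H_L$ in place of $Lh$, it
holds for $\psi$-mixing sources \cite{AG}.

\subsection{Coron's test}
Coron's statistic is
\[
f_C=\frac1K\sum_{n=Q+1}^N g(A_n),\qquad
g(j)=\sum_{i=1}^{j-1}\frac1i=\psi(j)+\gamma .
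\]
For an ergodic block process, $f_C\to c:=\E g(A)$ almost surely. For i.i.d.\
blocks, $c=H(b_0)$ \cite{Coron}. Since $0\le\ln j-\psi(j)\le1/j$, we have
\begin{equation}\label{MC}
0\le f_M+\gamma-f_C\le\frac1K\sum_{n=Q+1}^N\frac1{A_n}.
\end{equation}

\subsection{Yamamoto and Liu's test}
Each $1$ is independently kept with probability $\alpha\in(0,1)$ and is otherwise
changed to $0$. Then $f_C$ is computed. Under the null hypothesis the flipped bits
are i.i.d.\ Bernoulli$(p)$ with $p=\alpha/2$. The suggested value is
$\alpha=0.66$.

\section{Derivation of the tails of the reference distributions}
In this section the blocks are i.i.d.\ with a positive law $w$ on $m$ letters, and
$H=H(w)$. For $\theta>-1$ put
\[
a=1+\theta,\qquad Z=\sum_b w_b^{1/a},\qquad q_b=w_b^{1/a}/Z .
\]
Differentiation of (\ref{Lambda}) and (\ref{kappa}) gives
\begin{align*}
\kappa'(\theta)&=\psi(a)-\ln a+\gamma,&
\kappa''(\theta)&=\psi'(a)-1/a>0,\\
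\Lambda'(\theta)&=H(q)-H+\kappa'(\theta),&
\Lambda''(\theta)&=a^{-3}\,\mathrm{Var}_q[\ln w_b]+\kappa''(\theta).
\end{align*}
Both functions vanish at $0$ together with their derivatives, so
$\Lambda\ge\kappa\ge0$. The range of $\kappa'$ is $(-\infty,\gamma)$. Define
\[
I(x)=\sup_{\theta>-1}\{\theta x-\Lambda(\theta)\},\qquad
J(x)=\sup_{\theta>-1}\{\theta x-\kappa(\theta)\}.
\]
For uniform $w$ we have $\Lambda=\kappa$ and $I=J$.

\subsection{The upper bound}
Let $0=t_0<t_1<\cdots$ have independent exponential increments of mean one,
independent of the blocks. Place $b_n$ at time $t_n$ and call the resulting law
$P$. Under $P$, the letters occur as independent Poisson processes of rates $w_b$.
Put $T_n=t_n-t_{n-A_n}$. Given the blocks, $T_n$ has the gamma law of shape $A_n$
and rate one. Therefore
\begin{equation}\label{RB}
\E[\ln T_n+\gamma\mid b_1,b_2,\dots]=g(A_n).
\end{equation}

Under a second law $P_\theta$, let the letters occur as independent renewal
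processes started at time $0$. The gaps of letter $b$ are gamma distributed with
shape $a$ and rate $aq_b$, so they have mean $1/q_b$. Such a gap exceeds $u$ with
probability $e^{-aq_bu}G(aq_bu)$, where
\[
G(x)=\frac1{\Gamma(a)}\int_0^\infty(x+s)^\theta e^{-s}\,ds .
\]
Let $U_{b,n}$ be the time from the last occurrence of $b$ in $(0,t_n]$ to $t_n$,
or $t_n$ if there is none.

\begin{lem}\label{LR}
The likelihood ratio $D_n$ of $P_\theta$ to $P$ for $(t_k,b_k)_{k\le n}$ satisfies
\[
\ln D_n=\theta\sum_{k=1}^n(\ln T_k+\gamma-H)-\theta(t_n-n)-n\Lambda(\theta)
+\sum_b\ln G(aq_bU_{b,n}).
\]
\end{lem}
\begin{proof}
The density under $P$ is $e^{-t_n}\prod_k w_{b_k}$. For each letter $b$, its
completed gaps and $U_{b,n}$ add up to $t_n$. Hence the density under $P_\theta$
is
\[
e^{-at_n}\prod_{k=1}^n\frac{(aq_{b_k})^aT_k^\theta}{\Gamma(a)}
\prod_bG(aq_bU_{b,n}).
\]
Divide, and use that $(aq_b)^a/w_b=(a/Z)^a$ for every $b$.
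\end{proof}

\begin{lem}\label{G}
For $y\ge0$ we have $\theta\ln G(ay)\ge0$ and
\[
|\ln G(ay)|\le|\theta|\{2+\ln(1+y)\}+\kappa(\theta).
\]
\end{lem}
\begin{proof}
The first claim follows from $G(0)=1$ and monotonicity. For $\theta<0$, Jensen's
inequality gives $G(ay)\ge(1+y)^\theta/\Gamma(a)$, and (\ref{kappa}) gives
$\ln\Gamma(a)\le\kappa(\theta)+2|\theta|$.

For $\theta>0$, the inequality $\kappa\ge0$ gives
$\Gamma(a)^{1/\theta}\ge ae^{-2}$. If $\theta\le1$, Jensen's inequality bounds
$G(ay)^{1/\theta}$ by $(1+ay)/\Gamma(a)^{1/\theta}$. If $\theta\ge1$, Minkowski's
inequality bounds it by $1+ay/\Gamma(a)^{1/\theta}$. Both bounds are at most
$e^2(1+y)$.
\end{proof}

\begin{thm}\label{upper}
Put $\Delta=m\{2+\ln(1+N/m)\}$. For i.i.d.\ blocks with any law $w$, and for all
$Q\ge0$, $K\ge1$ and $\theta>-1$,
\begin{equation}\label{mgf}
\ln\E e^{\theta K(f_C-H)}\le(K+m)\Lambda(\theta)+|\theta|\Delta .
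\end{equation}
Consequently, for $x\ge0$ and either choice of sign,
\[
\Pr\bigl[\pm K(f_C-H)\ge(K+m)x+\Delta\bigr]\le e^{-(K+m)I(\pm x)} .
\]
\end{thm}
\begin{proof}
Under $P$, $(D_n)$ is a positive martingale, so $\E[D_N/D_Q]=1$. Apply Jensen's
inequality to $\ln(D_N/D_Q)$, conditionally on the blocks. By Lemma \ref{LR} and
(\ref{RB}),
\[
\E\exp\{\theta K(f_C-H)-K\Lambda(\theta)+B\}\le1,
\]
where $B$ is the conditional expectation of
$\sum_b\{\ln G(aq_bU_{b,N})-\ln G(aq_bU_{b,Q})\}$.
By Lemma \ref{G}, the terms at one of the two times contribute a nonnegative
amount. At the other time, each $U_{b,n}$ has conditional mean at most $N$.
Lemma \ref{G} and concavity of the logarithm now give
\[
-B\le\sum_b\bigl[|\theta|\{2+\ln(1+q_bN)\}+\kappa(\theta)\bigr]
\le|\theta|\Delta+m\Lambda(\theta).
\]
This proves (\ref{mgf}). Markov's inequality gives the tail bounds.
\end{proof}

\subsection{The lower bound}
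We use the following standard facts on point processes \cite{DVJ}.
A stationary renewal process whose gaps have a density is mixing, so finitely many
independent ones are jointly ergodic. Under the Palm law of their superposition,
which has a point at time $0$, the labels of the successive points form a
stationary ergodic sequence. If the intensities $q_b$ sum to one, the point at $0$
has label $b$ with probability $q_b$. Given this label, process $b$ has a renewal
at $0$, the other processes are stationary, and all are independent.

Let $\pi_\theta$ be the law of the label sequence obtained in this way from our
gamma renewal processes. Let $c_\theta$ be the value of $\E g(A)$ under
$\pi_\theta$.

\begin{lem}\label{change}
If events $F_N$ depend on $b_1,\dots,b_N$ and $\pi_\theta(F_N)\to1$, then
\[
\liminf_{N\to\infty}N^{-1}\ln P(F_N)\ge-I(\Lambda'(\theta)).
\]
\end{lem}
\begin{proof}
On $(0,\infty)$, the Palm law and $P_\theta$ differ only in the joint law of the
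first points of the letters, which has a positive density in both cases. They are
therefore equivalent, and $P_\theta(F_N)\to1$.

Under $P_\theta$, the strong law gives $t_N/N\to1$ and
\[
\frac1N\sum_{k\le N}\ln T_k\to\sum_bq_b\{\psi(a)-\ln(aq_b)\}
=H(q)+\kappa'(\theta)-\gamma .
\]
The last sum in Lemma \ref{LR} is $O(\ln N)$ by Lemma \ref{G}. Hence
$N^{-1}\ln D_N$ tends almost surely to
$i:=\theta\Lambda'(\theta)-\Lambda(\theta)=I(\Lambda'(\theta))$.
For $\varepsilon>0$ we conclude from
\[
P(F_N)\ge e^{-N(i+\varepsilon)}
P_\theta\bigl(F_N\cap\{D_N\le e^{N(i+\varepsilon)}\}\bigr).\qedhere
\]
\end{proof}

It remains to compute $c_\theta$. We need an error proportional to $|\theta|$, so
that the final error is relative even for small deviations.

\begin{lem}\label{void}
Let $n(t)$ be the number of points in an interval of length $t$ of a stationary
renewal process with gamma gaps of shape $a$ and mean $1/y$. For $0<u<1$, put
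$v(u)=a\{1-(1-u)^{1/a}\}$. Then $\E(1-u)^{n(t)}$ lies between $e^{-ytu}$ and
$e^{-ytv(u)}$.
\end{lem}
\begin{proof}
Put $z=1-u$ and $F(t)=\E z^{n(t)}$. Condition on the age $x$ of the process at
time $0$. The counts $n_-$ in $(-t,0]$ and $n_+$ in $(0,s]$ are then independent,
and $\E[z^{n_-}\mid x]$ is nondecreasing in $x$.

Suppose $a\ge1$. The gamma law has a nondecreasing hazard rate, so the time to the
next point decreases stochastically with $x$. Thus $\E[z^{n_+}\mid x]$ is
nonincreasing, and Chebyshev's association inequality gives $F(t+s)\le F(t)F(s)$.
Hence $\ell(t)=-t^{-1}\ln F(t)$ satisfies $\ell(t/k)\le\ell(t)\le\ell(kt)$ for
integers $k\ge1$. For $a\le1$ the hazard rate is nonincreasing, and these
inequalities are reversed.

In both cases $\ell(t)$ lies between $\ell(0+)=yu$ and $\ell(\infty)$, which
exists by Fekete's lemma. To find $\ell(\infty)$, keep each point independently
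with probability $u$. Then $F(t)$ is the probability of waiting longer than $t$
for a kept point. The gaps between kept points have moment generating function
$uM(s)/\{1-zM(s)\}$, where $M(s)=\{1-s/(ay)\}^{-a}$. It is finite exactly for
$s<yv(u)$, and the same is then true for the stationary waiting time. Hence
$\ell(\infty)=yv(u)$.
\end{proof}

\begin{lem}\label{mean}
For each compact $\Theta\subset(-1,\infty)$ there is $C$ such that, for all $m$,
$w$ and $\theta\in\Theta$,
\[
|c_\theta-H-\Lambda'(\theta)|\le C|\theta|\,(\max_bq_b)^{\min(a,1/2)} .
\]
\end{lem}
\begin{proof}
Constants depend only on $\Theta$. Condition on $b_0=b$, and put $y=q_b$,
$r=(1-y)/y$ and $s=\min(a,1/2)$. Since $1+ru\ge\max(1,u/y)$ for $0<u<1$,
\begin{equation}\label{small}
\int_0^1(1+ru)^{-a}du\le\int_0^1(y/u)^sdu\le2y^s .
\end{equation}
Let $T$ be the gap of letter $b$ that ends at $0$. Then $A-1$ counts the points of
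the other letters in $(-T,0)$. Define
\[
\Phi(v)=\E e^{-(1-y)Tv}=(1+rv/a)^{-a}.
\]
By Lemma \ref{void} and independence, $\E(1-u)^{A-1}$ lies between $\Phi(u)$ and
$\Phi(v(u))$.

We have $v(u)\ge\min(a,1)u$ and $|v(u)-u|\le|\theta|u^2/\min(a,1)$. For $a\ge1$,
the second bound holds because $v(u)-u$ is a power series with nonnegative
coefficients that starts at $u^2$ and equals $\theta$ at $u=1$. For $a<1$, it
follows from
\[
u-v(u)=\int_0^u\{1-(1-t)^{|\theta|/a}\}dt
\le\frac{|\theta|}a\int_0^u\ln\frac1{1-t}\,dt\le\frac{|\theta|}au^2 .
\]
Between $u$ and $v(u)$ we have
$|\Phi'|\le Cr(1+ru)^{-a-1}\le Cu^{-1}(1+ru)^{-a}$. Therefore
\begin{equation}\label{pgf}
|\E(1-u)^{A-1}-\Phi(u)|\le C|\theta|\,u\,(1+ru)^{-a}.
\end{equation}

Let $Y$ be Poisson with mean $(1-y)T$, given $T$. Then $\E(1-u)^Y=\Phi(u)$. The
identity $g(j)=\int_0^1\{1-(1-u)^{j-1}\}\,du/u$, with (\ref{pgf}) and
(\ref{small}), gives
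\[
|\E g(A)-\E g(1+Y)|\le C|\theta|y^s .
\]
Given $Y$, the variable $T$ is gamma with shape $a+Y$ and rate $1+\theta y$.
Computing $\E\ln T$ in two ways, we get
\[
\E\psi(a+Y)=\psi(a)-\ln(ay)+\ln(1+\theta y).
\]
Moreover $|\psi(a+Y)-\psi(1+Y)|\le C|\theta|/(1+Y)$, and
$\E[1/(1+Y)]=\int_0^1\Phi(u)\,du\le Cy^s$. Thus
\[
\bigl|\E[g(A)\mid b_0=b]+\ln q_b-\kappa'(\theta)\bigr|\le C|\theta|q_b^s .
\]
Averaging with weights $q_b$ proves the lemma.
\end{proof}

Let $\tau_K(x)$ be $\Pr[f_C-H\ge x]$ for $x>0$, and $\Pr[f_C-H\le x]$ for $x<0$.

\begin{thm}\label{main}
Let $\Theta\subset(-1,\infty)$ be a compact interval containing $0$.
\begin{enumerate}[(i)]
\item There is $C$, depending only on $\Theta$, such that for all $m$, $w$ and
$\theta\in\Theta$, every limit point of $K^{-1}\ln\E e^{\theta K(f_C-H)}$ as
$K\to\infty$ lies in
\[
\bigl[\Lambda(\theta)-C\theta^2(\max_bq_b)^{\min(a,1/2)},\ \Lambda(\theta)\bigr].
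\]
\item Let the bits be i.i.d.\ Bernoulli$(p)$, $0<p<1$. There are $C$, $L_0$ and
$\rho<1$, depending only on $p$ and $\Theta$, with the following property. For
$L\ge L_0$, $\theta\in\Theta\setminus\{0\}$ and $x=\Lambda'(\theta)$, every limit
point of $-K^{-1}\ln\tau_K(x)$ as $K\to\infty$ lies in
\[
\bigl[I(x),\ (1+C\rho^L)I(x)\bigr].
\]
\end{enumerate}
\end{thm}
\begin{proof}
Since $\Delta=O(\ln K)$, Theorem \ref{upper} gives the upper end in (i) and the
lower end in (ii). Lemma \ref{change}, applied to the events
$|f_C-c_\theta|<\varepsilon$, bounds the limit points in (i) from below by
$\theta(c_\theta-H)-I(\Lambda'(\theta))$. Lemma \ref{mean} completes (i).

For (ii), choose a compact interval $\Theta'\subset(-1,\infty)$ with $\Theta$ in
its interior. On $\Theta'$, the law $q$ is a product of Bernoulli laws whose
parameter is bounded away from $0$ and $1$. Hence the error in Lemma \ref{mean} is
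at most $C_1|\theta|\rho^L$ there. Also $\Lambda''\ge\kappa''\ge c_1>0$ on
$\Theta'$. For $L\ge L_0$ we can therefore find $\theta'\in\Theta'$ with
\[
1\le\theta'/\theta\le2,\qquad\Lambda'(\theta')=x+3C_1\theta\rho^L .
\]
Then $c_{\theta'}-H$ lies strictly beyond $x$, so the event defining $\tau_K(x)$
has $\pi_{\theta'}$-probability tending to one. By Lemma \ref{change} and
convexity of $I$, the limit points are at most
\[
I(\Lambda'(\theta'))\le I(x)+6C_1\theta^2\rho^L .
\]
Finally, $I(x)=\int_0^\theta t\Lambda''(t)\,dt\ge c_1\theta^2/2$.
\end{proof}

The case $p=1/2$ is Coron's test, and $p=\alpha/2$ is Yamamoto and Liu's test.

\subsection{Proof for Maurer's test}
By (\ref{MC}), the lower-tail bound of Theorem \ref{upper} also holds for
$f_M+\gamma$. Define $\tau^M_K$ as $\tau_K$, with $f_M+\gamma$ in place of $f_C$.

\begin{thm}\label{maurer}
For fair bits and $0\ne x<\gamma$, the lower and upper limits of
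$-K^{-1}\ln\tau_K^M(x)$ as $K\to\infty$ both tend to $J(x)$ as $L\to\infty$.
\end{thm}
\begin{proof}
Fix $\varepsilon>0$ and an integer $R>1/\varepsilon$, and let $2^L>R$. For $n>R$,
the conditional probability of $A_n\le R$ given the past is at most $R2^{-L}$.
So the probability that this happens for at least $\varepsilon K$ tested indices
$n>R$ is at most $2^K(R2^{-L})^{\varepsilon K}$. The exponent of this bound tends
to infinity with $L$. Outside this event, (\ref{MC}) gives
$|f_M+\gamma-f_C|\le2\varepsilon+R/K$. Apply Theorem \ref{main}(ii) at
$x\pm3\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Numerical analysis}
For Bernoulli$(p)$ bits,
\[
\Lambda''(0)=LV+\frac{\pi^2}6-1,\qquad V=p(1-p)\ln^2\frac{1-p}p .
\]
For $p=0.33$, measured in squared bits, this is $2.27$ at $L=4$ and $3.19$ at
$L=8$. The variances per block computed in \cite{HIU} are $1.86$ and $3.11$.

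For fair bits, the following table compares $J$ with the exponent of the normal
distribution of the same curvature.
\begin{center}
\begin{tabular}{ccc}\hline
$x$ & $J(x)$ & $x^2/(2\kappa''(0))$\\ \hline
$-\ln2$ & $(1+\gamma-\ln\pi)/2\simeq0.216$ & $0.372$\\
$1-\ln2$ & $\ln2-\gamma\simeq0.116$ & $0.073$\\ \hline
\end{tabular}
\end{center}
For large $L$, the normal tail is thus exponentially too small at the first point
and exponentially too large at the second.

For the recommended sizes $Q=10\cdot2^L$ and $K=1000\cdot2^L$, we have
$\Delta/K<0.009$. This is small compared with the deviations above, but it is
several standard deviations already at $L=8$. Theorem \ref{upper} is therefore a
bound for far tails, and is conservative at the $1\%$ level.

\section{The expected value for sources with memory}
\subsection{Fixed block length}
The next theorem extends Coron's identity to dependent blocks. Its right-hand side
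is the mutual information between a block and its past.

\begin{thm}\label{ineq}
Let $(b_n)$ be any stationary process on a finite alphabet, with entropy rate
$\bar h$ per block, and let $c=\E g(A)$. Then
\[
J\bigl(c-H(b_0)\bigr)\le H(b_0)-\bar h .
\]
The function $J$ is optimal. For every $x<\gamma$, there are stationary ergodic
processes on $m$ letters for which $c-H(b_0)\to x$ and $H(b_0)-\bar h\to J(x)$ as
$m\to\infty$.
\end{thm}
\begin{proof}
Let $\mu$ be the law of $b_0$, and restrict the alphabet to its support. Fix
$\theta>-1$. Take $Q=0$ and $w_b=\mu_b^a/W$, where $W=\sum_b\mu_b^a$. Then
$a\ln Z=-\ln W$. The relative entropy of $(b_1,\dots,b_K)$ with respect to
$w^{\otimes K}$ is
\[
K\{aH(\mu)+\ln W-\bar h\}+o(K).
\]
We use the inequality $\E_\nu F\le D(\nu\|P)+\ln\E_Pe^F$ with $F=\theta Kf_C$, and
bound the last term by (\ref{mgf}). Under the given process $\E f_C\to c$, by
monotone convergence. Dividing by $K$, we obtain
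\[
\theta c\le aH(\mu)-\bar h+\kappa(\theta).
\]
This says $\theta\{c-H(\mu)\}-\kappa(\theta)\le H(\mu)-\bar h$. Take the supremum
over $\theta$.

For optimality, choose $\theta$ with $\kappa'(\theta)=x$, and take $\pi_\theta$
for the uniform $w$ on $m$ letters. Then $H(b_0)=\ln m$, and Lemma \ref{mean} gives
$c_\theta-\ln m\to x$. By the Shannon--McMillan theorem, there are sets $F_N$ of at
most $e^{N(\bar h+\varepsilon)}$ words with $\pi_\theta(F_N)\to1$. Since
$P(F_N)=|F_N|m^{-N}$, Lemma \ref{change} gives $\ln m-\bar h\le J(x)$. The first
part gives the reverse inequality in the limit.
\end{proof}

In particular, as $H(b_0)-\bar h\to0$,
\[
|c-H(b_0)|\le(1+o(1))\sqrt{(\pi^2/3-2)\,\{H(b_0)-\bar h\}},
\]
uniformly over all alphabets, and the constant cannot be reduced. The extremal
processes are stationary as sequences of blocks. We do not claim that they are
stationary as sequences of bits.

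For a stationary binary source, write $c_L$ for the value of $c$ at block length
$L$. We have $c_L\le H_L+\gamma$ by (\ref{kac}), and
$J(x)\ge|x|/2-\kappa(-1/2)$ for $x<0$. Since $H_L-Lh=o(L)$, Theorem \ref{ineq}
gives
\begin{equation}\label{first}
c_L/L\to h .
\end{equation}

\subsection{Maurer's conjecture}
The \emph{excess entropy} of a stationary binary source $(X_k)$ is
$\mathcal E=\lim_L(H_L-Lh)$. It equals the mutual information between $X_{\le0}$
and $X_{\ge1}$, so it vanishes only for i.i.d.\ bits. Let $\nu$ be the product of
the laws of $X_{\le0}$ and $X_{\ge1}$. If $\mathcal E<\infty$, the source has a
density $e^\iota$ with respect to $\nu$, and $\E|\iota|<\infty$.

The following lemma is essentially due to Bradley \cite{Bradley}.

\begin{lem}\label{beta}
If the source is totally ergodic and $\mathcal E<\infty$, then the total variation
distance $\beta_L$ between the law of $(X_{\le-L},X_{\ge1})$ and the product of its
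marginals tends to $0$.
\end{lem}
\begin{proof}
For a stationary process on a finite alphabet, the past and future tail
$\sigma$-fields agree modulo null sets \cite{RS}. Every finite partition in this
field is measurable on both sides, so its entropy is at most $\mathcal E$. The
field therefore has an atom. The shift permutes the atoms of a given probability,
so some power of the shift fixes this atom. By total ergodicity the field is
trivial.

For almost every fixed $X_{\ge1}$, reverse martingale convergence now shows that
the conditional expectation of $e^\iota$ given $X_{\le-L}$ tends to $1$ in $L^1$.
These $L^1$ distances are at most $2$, so their average also tends to $0$.
\end{proof}

\begin{thm}\label{conj}
For a stationary totally ergodic binary source with $h>0$ and $\mathcal E<\infty$,
\[
\E\ln A-Lh\to\mathcal E-\gamma,\qquad c_L-H_L\to0\qquad(L\to\infty).
\]
In this class, the limit conjectured by Maurer holds if and only if the bits are
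independent.
\end{thm}
\begin{proof}
Let $b_0=(X_1,\dots,X_L)$ have law $\mu$, and put $\xi=A\mu(b_0)$. Since $h>0$, we
have $\mu(b_0)\to0$ in probability. Thus $\nu(A=1)=\E\mu(b_0)\to0$, and
$\Pr[A=1]\to0$ by absolute continuity.

We first compare return times with hitting times, as in \cite{HSV}. Fix $b$ with
$y=\mu(b)>0$. Let $s_k$ be the probability that $b$ is absent from
$b_{-1},\dots,b_{-k}$, and let $s_k'$ be this probability given $b_0=b$. Put
$\varepsilon(b)=\sup_k|s_k-s_k'|$. Stationarity gives $s_k-s_{k+1}=ys_k'$, that is,
\[
s_{k+1}=(1-y)s_k+y(s_k-s_k').
\]
By induction $|s_k-(1-y)^k|\le\varepsilon(b)$, and so
$|s_k'-(1-y)^k|\le2\varepsilon(b)$. The blocks $b_{-2},b_{-3},\dots$ depend only
on $X_{\le-L}$. Hence, by Lemma \ref{beta},
\[
\E\varepsilon(b_0)\le\beta_L+\Pr[A=1]+\nu(A=1)\to0 .
\]
It follows that $\xi$ converges in law to an exponential variable of mean one.

Next we show that $\ln\xi$ is uniformly integrable. Kac's lemma gives $\E\xi\le1$,
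which controls the positive part. A union bound gives $\nu(\xi\le t)\le t$, so
$\E_\nu\xi^{-1/2}\le2$. Hence $\zeta=-\frac12\ln\xi-\iota$ satisfies
$\E e^\zeta\le2$ under the source. The identity $-\ln\xi=2\iota+2\zeta$ controls
the negative part, because $\iota$ is integrable and does not depend on $L$.

Thus $\E\ln A-H_L=\E\ln\xi\to-\gamma$. Finally, $A\to\infty$ in probability, so
$0\le\E\ln A+\gamma-c_L\le\E[1/A]\to0$.
\end{proof}

Provided $h>0$, the hypotheses hold for all $\psi$-mixing sources and for all
functions of stationary irreducible aperiodic finite Markov chains.

\section{Efficiencies of the three tests}
Let the tested source be stationary and totally ergodic, with entropy deficit
$\delta=\ln2-h>0$. Let $\mathsf p_K$ be the exact two-sided p-value, namely twice
the smaller of the two null tail probabilities at the observed statistic, capped at
one. We measure the Bahadur efficiency by
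\[
\frac{-\ln\mathsf p_K}{KL\delta}\qquad(K\to\infty).
\]
A statement about the efficiency means that it holds almost surely for both the
lower and the upper limit of this ratio.

The first lemma is the usual bound on Bahadur slopes \cite{Rag}. It shows that the
efficiency is at most one. The second is a strong data processing inequality, with
the standard tensorization \cite{AGacs}.

\begin{lem}\label{stein}
Suppose that the sequence from which the statistic is computed is stationary and
ergodic, with relative entropy $\mathcal D$ per bit from its i.i.d.\ null law. Then
$\limsup_K-(KL)^{-1}\ln\mathsf p_K\le\mathcal D$ almost surely.
\end{lem}
\begin{proof}
By the Shannon--McMillan--Breiman theorem, the likelihood ratio is eventually at
most $e^{KL(\mathcal D+\varepsilon)}$. The probability that this bound holds while
$\mathsf p_K\le e^{-KL(\mathcal D+2\varepsilon)}$ is at most $e^{-KL\varepsilon}$.
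Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lem}\label{sdpi}
Put $p=\alpha/2$ and $\eta=-\log_2(1-p)<1$. The flipped source satisfies
$\mathcal D\le\eta\delta$.
\end{lem}
\begin{proof}
Let $\varphi(r)=\eta\,d(r\|\frac12)-d(\alpha r\|p)$. Then
$\varphi(0)=\varphi(\frac12)=\varphi'(\frac12)=0$, so $\varphi''(r_0)=0$ for some
$r_0\in(0,\frac12)$. The sign of $\varphi''(r)$ is that of the increasing function
$\eta-\alpha+\alpha(1-\eta)r$. Thus $\varphi$ is convex, and hence nonnegative, on
$[r_0,1]$. On $[0,r_0]$ it is concave with nonnegative end values. So
$\varphi\ge0$.

By the chain rule and convexity, the relative entropy of $n$ flipped bits is at
most $\sum_{k\le n}\E\,d(\alpha r_k\|p)$, where
$r_k=\Pr[X_k=1\mid X_1,\dots,X_{k-1}]$. Since $\varphi\ge0$, this is at most
$\eta(n\ln2-H_n)$.
\end{proof}

\begin{thm}\label{eff}
For stationary totally ergodic sources with $\delta>0$, the following hold.
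\begin{enumerate}[(i)]
\item The efficiencies of Maurer's and Coron's tests tend to $1$ as $L\to\infty$.
\item The efficiency of Yamamoto and Liu's test is at most $\eta$ for every $L$. As
$L\to\infty$ it tends to $d(r\|p)/\delta$, where $r\in[0,\frac12]$ is such that
$h_2(r)$ is the entropy rate of the flipped source. For the all-zero source this
limit equals $\eta$.
\item For every $\alpha$ and $L$, there is a first-order Markov source with
$\delta>0$ for which Yamamoto and Liu's statistic converges to its null value
$Lh_2(p)$, and the efficiency is $0$. If $\alpha<2/3$, its entropy rate can be
taken arbitrarily small.
\item Fix $\alpha$ and a sufficiently large $L$, and let the bits be i.i.d.\
Bernoulli$(\frac12+\varepsilon)$. As $\varepsilon\to0$, the efficiency of Coron's
test tends to $0$. All limit points of the efficiency of Yamamoto and Liu's test lie
in $[e_L,(1+C\rho^L)e_L]$, where $C$ and $\rho<1$ depend only on $\alpha$, and
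\[
e_L=\frac{\alpha}{2-\alpha}\cdot\frac{LV}{LV+\pi^2/6-1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) By (\ref{kac}) and (\ref{MC}), the limits of $f_C$ and $f_M+\gamma$ are at most
$H_L+\gamma=L\ln2-L\delta+o(L)$. For each $\theta\in(-1,0)$, Theorem \ref{upper}
bounds the efficiency below by
\[
\frac{|\theta|\{L\delta-o(L)\}-\kappa(\theta)}{L\delta}.
\]
Let $L\to\infty$ and then $\theta\downarrow-1$. Lemma \ref{stein} gives the upper
bound.

(ii) The bound $\eta$ follows from Lemmas \ref{stein} and \ref{sdpi}. The flipped
source is totally ergodic, so its statistic converges to $c_L$, and
$c_L/L\to h_2(r)$ by (\ref{first}). By Theorem \ref{upper}, as $L\to\infty$ the
exponent of $\mathsf p_K$ per bit is at least
\[
\sup_{\theta>-1}\bigl\{\theta h_2(r)-a\ln\bigl(p^{1/a}+(1-p)^{1/a}\bigr)\bigr\}-o(1).
\]
The tilted parameter $p^{1/a}/\{p^{1/a}+(1-p)^{1/a}\}$ runs through $(0,\frac12)$.
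Choosing it equal to $r$, or letting it tend to $r$ at an end point, shows that the
supremum is at least $d(r\|p)$.

For the converse, suppose that $Lh_2(r_1)<c_L<Lh_2(r_2)$. Under i.i.d.\
Bernoulli$(r_j)$ bits, $f_C\to Lh_2(r_j)$, and the log-likelihood ratio per bit to
the null law tends to $d(r_j\|p)$. Changing measure as in Lemma \ref{change}, once
for each tail, we obtain
\begin{equation}\label{two}
\limsup_K\frac{-\ln\mathsf p_K}{KL}\le\max\{d(r_1\|p),d(r_2\|p)\}.
\end{equation}
If $0<r<\frac12$, let $L\to\infty$ and then $r_1\uparrow r$, $r_2\downarrow r$.
If $r=\frac12$, the flipped source is the fair coin. If $r=0$, it is identically
zero, because its entropy rate is at least $\Pr[X_1=1]h_2(\alpha)$. In these two
cases $\mathcal D=d(r\|p)$, and Lemma \ref{stein} applies.

(iii) Parametrize stationary Markov sources by
$(s,t)=(\Pr[1\mid0],\Pr[0\mid1])\in(0,1)^2$. Locally uniformly in $(s,t)$, each
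flipped block has conditional probability bounded below, so $A$ has geometric
tails. Hence $c_L$ is continuous in $(s,t)$. For i.i.d.\ Bernoulli$(s)$ bits,
$c_L=Lh_2(\alpha s)$. Thus $c_L-Lh_2(p)$ takes both signs near the fair coin. The
square with the fair coin removed is connected, so $c_L=Lh_2(p)$ at one of its
points. There, (\ref{two}) with $r_1\uparrow p$ and $r_2\downarrow p$ gives
efficiency $0$.

If $\alpha<2/3$, then $h_2(\alpha)>h_2(p)$. For small $\varepsilon$, the sign
therefore changes along the polygonal path
\[
(\varepsilon,1-\varepsilon)\to(\varepsilon,\varepsilon)\to(1-\varepsilon,\varepsilon).
\]
On this path the entropy rate $\{t\,h_2(s)+s\,h_2(t)\}/(s+t)$ tends to $0$ uniformly
as $\varepsilon\to0$.

(iv) Here $\delta\sim2\varepsilon^2$. The limiting deviation of the statistic is
$x=-L\delta$ without flipping, and $x\sim L\alpha\varepsilon\ln\{(1-p)/p\}$ with
flipping. Apply Theorem \ref{main}(ii) on both sides of $x$, and use monotonicity
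of the tails and $I(x)\sim x^2/\{2\Lambda''(0)\}$.
\end{proof}

Part (i) can also be obtained from Elias's interval code \cite{Elias} and Ryabko's
theorem on tests built from universal codes \cite{Ryabko}. We include it for
comparison. For $\alpha=0.66$ we have $\eta<0.578$, and both statements of (iii)
apply.

\section{Conclusion}
For i.i.d.\ blocks, the tails of Coron's statistic are controlled by a R\'enyi
entropy and the universal function $\kappa$. The upper bound holds at every sample
size. The matching lower bound holds as $K\to\infty$, and for i.i.d.\ bits its
relative error is exponentially small in $L$ on compact ranges of $\theta$. The
same function $\kappa$ gives the sharp bound on the bias that dependence between
blocks can cause.

The comparison of the tests shows what flipping gains and loses. For large fixed
$L$, it raises the efficiency against a very small bias from zero to a positive
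value. It also caps the efficiency strictly below one against every totally ergodic
source, and it gives some defective Markov sources exactly the null value of the
statistic. The flipped test should therefore be used alongside Coron's test and
should not replace it.

\end{document}
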